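# Learning Functions of Halfspaces under Arbitrary Smoothed Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a query algorithm that learns any function of $k$ halfspaces on $\{0,1\}^n$, with unrestricted weights, under an arbitrary unknown distribution whose samples have had each bit flipped with probability $\sigma$. It reaches error $\varepsilon$ in time $(nk/\varepsilon)^{O(k/\sigma)}$. For constant $k$ it also runs in polynomial time under every Markov random field of bounded order and width, with no mixing assumption. In neither setting was a $\mathrm{poly}(n,1/\varepsilon)$ algorithm known, even for the intersection of two halfspaces. We also show that, if one-way functions exist, polynomial time for $\sigma=n^{-\Omega(1)}$ would imply that intersections of two halfspaces on the cube are learnable under all distributions without queries.

The proof rests on a version of prefix covers that allows a suffix to depend on the prefix before it.

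**Keywords:** Halfspaces, Membership queries, Smoothed analysis, Graphical models, Branching programs.

## 1. Introduction

Linear programming learns one halfspace under every distribution. Whether an intersection of two halfspaces can also be learned efficiently under every distribution has been open since the work of Baum (1990). The first subexponential algorithm is recent: Alman et al. (2026) learn functions of $k$ halfspaces in time $2^{\sqrt n(\log n)^{O(k)}}$ (for two halfspaces see also arXiv:2612.19653).

On the Boolean cube, membership queries give two classical polynomial-time results for constant $k$. Klivans et al. (2004) use the automaton learner of Angluin (1987) to handle *any distribution*, provided that the weights are polynomially bounded integers. Gopalan, Klivans and Meka (2012) handle *any weights*, provided that the distribution is a product distribution or an explicitly given small-space source.

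The second restriction is severe, since it allows little dependence between the beginning of an example and its end. This is how the proof works: prefixes are compared on suffixes from one fixed distribution, and a halfspace then has only $O(1/\varepsilon)$ essentially different prefixes. Under a general distribution each prefix has its own suffixes, and these may call for exponential precision.

We show that neither restriction is needed once the examples contain a little randomness.

### 1.1. Our Results

The learner receives random examples from an unknown distribution $D$ and may query the target $f$ anywhere on $\{0,1\}^n$. With probability $0.99$ it must output $M$ with $\Pr_{x\sim D}[M(x)\ne f(x)]\le\varepsilon$.

For $0<\sigma\le1/2$, call $D$ *$\sigma$-smoothed* if it is obtained by drawing a point from an arbitrary distribution and flipping each bit independently with probability $\sigma$. The learner never sees the unperturbed point.

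**Theorem 1 (Learning under Smoothed Distributions)** *Arbitrary Boolean functions of $k$ halfspaces can be learned with membership queries under every $\sigma$-smoothed distribution in time $(nk/\varepsilon)^{O(k/\sigma)}$. If the weight vectors span a space of dimension at most $d$, the time is $(nk/\varepsilon)^{O(d/\sigma)}$.*

For constant $d$, this covers polytopes with polynomially many facets, and indeed any function of polynomially many halfspaces. The exponent has to grow linearly with $d$, because the class contains every function of $d\lfloor\log_2(k/d)\rfloor$ given bits.

The randomness need not come from independent noise. A *Markov random field of order $t$ and width $\lambda$* is a distribution $D(x)\propto\exp(\sum_S\psi_S(x_S))$, where each $|S|\le t$ and $\sum_{S\ni j}\|\psi_S\|_\infty\le\lambda$ for every $j$. Ising models are the case $t=2$. A distribution is *$\sigma$-locally smooth* if each bit, given all the others, takes each value with probability at least $\sigma$ (Awasthi et al., 2013).

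**Theorem 2 (Learning under Graphical Models)** *The functions in Theorem 1 can be learned with membership queries*

1. *in time $(nk/\varepsilon)^{O(dte^{2\lambda})}$ under every unknown Markov random field of order $t$ and width $\lambda$, and under every marginal of one;*
2. *in time $n^{O(d\log(nk/\varepsilon)/\sigma)}$ under every $\sigma$-locally smooth distribution.*

The first bound is polynomial at every fixed temperature, on every graph, including models that are hard to sample.

The next result explains the role of smoothing. With too little of it, queries are useless, and we are back at the open problem with which we began.

**Theorem 3 (A Barrier to Removing the Smoothing)** *Assume there are one-way functions secure against polynomial-size circuits, and fix $c>0$. Suppose intersections of two halfspaces can be learned with membership queries in time $\mathrm{poly}(n,1/\varepsilon)$ under all $n^{-c}$-smoothed distributions. Then they can be learned in time $\mathrm{poly}(n,1/\varepsilon)$ under all distributions on $\{0,1\}^n$ from random examples alone.*

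Our algorithm builds a read-once branching program (ROBP) one layer at a time, as that of Gopalan et al. (2012) does. The difference is that each edge is tested on the suffixes of the examples that actually traverse it. The width is then controlled by a *conditional prefix cover*, in which prefixes in the same part must behave alike under every conditional suffix distribution (Definition 8).

**Theorem 4 (Learning Conditionally Coverable Functions)** *Let $D$ be any distribution and let $f$ be $(\delta,W)$-coverable under $D$. Given examples and membership queries, one can find a width-$W$ ROBP with error at most $4n\delta$ in time $\mathrm{poly}(n,W,1/\delta)$.*

Up to polynomial factors, this contains both the distribution-free learnability of ROBPs and the theorem of Gopalan et al. (2012).

Most of the work lies in showing that halfspaces have small conditional covers. There may be exponentially many suffix distributions, each placing the weighted sum somewhere different. We show that if even one of them concentrates the sum at some scale, then all the subset sums of the suffix weights fit into polynomially many intervals at that scale.

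### 1.2. Other Related Work

Smoothed analysis is due to Spielman and Teng (2004). Klivans and Meka (2013) and Chandrasekaran et al. (2024) apply Gaussian smoothing to functions of halfspaces, and Kou and Meka (2025) study one halfspace under bit flips. These algorithms are agnostic and use no queries, but their general bounds need tail assumptions and are not polynomial in $1/\varepsilon$. Low-degree algorithms for graphical models (Chandrasekaran et al., 2026; Feng et al., 2026) use high-temperature or related sampling conditions. Our class of fields is essentially the one whose structure is learned by Klivans and Meka (2017). Kwek and Pitt (1998) learn intersections of halfspaces with queries, but their queries leave the cube.

Meka and Zuckerman (2010) approximated halfspaces by ROBPs under the uniform distribution. Diakonikolas and Servedio (2009) used anticoncentration to approximate them by halfspaces of lower weight.

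As a tool, we need to bound the number of subset sums of $m$ integers whose random sum has an atom of mass $\rho$. This question was raised by Nederlof et al. (2021). For unbiased bits, Jain et al. (2021) prove the bound $\exp(O(\sqrt{m\log(1/\rho)}))$ and conjecture $\rho^{-2}$. Their bound is too large for our use, and inverse Littlewood–Offord theorems (Nguyen and Vu, 2011) leave too many exceptional weights. We therefore prove a polynomial bound in Section 2.4, without optimizing the exponent. The proof uses entropic sumset inequalities in the style of Kaimanovich and Vershik (1983) and Tao (2010).

Theorem 3 uses the signature method of Angluin and Kharitonov (1995).

## 2. ROBPs, Halfspaces and Conditional Prefix Covers

A halfspace is a function $1\{w\cdot x\ge b\}$ with real $w$ and $b$. We write $\circ$ for concatenation. For a prefix $u\in\{0,1\}^i$ of positive probability, $D_u$ is the law of the last $n-i$ bits given that the first $i$ bits equal $u$. Entropies are in nats. We assume $n\ge2$ and $d\ge1$.

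**Definition 5 (Read-Once Branching Programs)** *A width-$W$ ROBP has layers $L_0,\dots,L_n$ of at most $W$ vertices each, with $|L_0|=1$. Each vertex of $L_{i-1}$ has two edges into $L_i$, one for each value of $x_i$. The output on $x$ is the label, $0$ or $1$, of the vertex that $x$ reaches in $L_n$.*

### 2.1. Diffuse Distributions

The polynomial bounds use only one property of $D$. Write $e(\alpha)=\exp(2\pi\sqrt{-1}\,\alpha)$.

**Definition 6 (Diffuse Distributions)** *For $0<\sigma\le1$, a distribution $D$ is $\sigma$-diffuse if for every $D_u$ and every real vector $\theta$,*
$$\big|\mathbb E_{z\sim D_u}\,e(\theta\cdot z)\big|\le\exp\Big(-\sigma\sum_j\sin^2(\pi\theta_j)\Big).$$

**Lemma 7** *Every $\sigma$-smoothed distribution is $\sigma$-diffuse. Every Markov random field of order $t$ and width $\lambda$, and every marginal of one, is $\frac{e^{-2\lambda}}{2t}$-diffuse.*

**Proof** If $D$ is smoothed, then $D_u$ is a mixture of product distributions with biases $p\in\{\sigma,1-\sigma\}$. For such $p$,
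$$|1-p+p\,e(\alpha)|=\big(1-4\sigma(1-\sigma)\sin^2\pi\alpha\big)^{1/2}\le\exp(-\sigma\sin^2\pi\alpha).$$
Multiply over the coordinates and average over the mixture.

Now let $D$ be a field. Fixing a prefix does not increase its order or width, so it suffices to treat $z\sim D$. We use the coupling of Edwards and Sokal (1988). Put $g_S=\exp(\psi_S+\|\psi_S\|_\infty)-1\ge0$. Draw $z$ together with a set $A$ of terms, with probability proportional to $\prod_{S\in A}g_S(z)$. Summing over $A$ shows that $z\sim D$.

Call $j$ *free* if it belongs to no $S\in A$. Given $A$, the free bits are uniform and independent of each other and of the remaining bits. Hence $|\mathbb E\,e(\theta\cdot z)|\le\mathbb E\prod_jG_j$, where $G_j=|\cos\pi\theta_j|$ if $j$ is free and $G_j=1$ otherwise.

Given $z$, the events $S\in A$ are independent, and $j$ is free with probability $\prod_{S\ni j}(1+g_S(z))^{-1}\ge e^{-2\lambda}$. Finner's inequality (Finner, 1992) states that nonnegative functions $G_j$ of independent variables, each variable affecting at most $t$ of the functions, satisfy $\mathbb E\prod_jG_j\le\prod_j(\mathbb EG_j^t)^{1/t}$. Since $G_j^t\le G_j$ and $1-|\cos\alpha|\ge\frac12\sin^2\alpha$,
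$$\mathbb E\Big[\prod_jG_j\,\Big|\,z\Big]\le\prod_j\Big(1-\tfrac12e^{-2\lambda}\sin^2\pi\theta_j\Big)^{1/t}\le\exp\Big(-\frac{e^{-2\lambda}}{2t}\sum_j\sin^2\pi\theta_j\Big).$$
For a marginal, order the hidden coordinates last and set $\theta_j=0$ on them. ∎

### 2.2. Conditionally Coverable Functions

For prefixes $y,y'\in\{0,1\}^i$, define
$$\mathrm{dist}_f(y,y')=\max_u\ \Pr_{z\sim D_u}[f(y\circ z)\ne f(y'\circ z)],$$
where $u$ ranges over the prefixes of length $i$ with positive probability. The same upper bound on disagreement holds under any mixture of these $D_u$.

**Definition 8 (Conditional Prefix Covers)** *A function $f$ is $(\delta,W)$-coverable under $D$ if, for each $i$, the set $\{0,1\}^i$ has a partition into at most $W$ parts such that $\mathrm{dist}_f(y,y')\le\delta$ whenever $y$ and $y'$ lie in the same part.*

A width-$W$ ROBP is $(0,W)$-coverable under every distribution. For a product distribution, $D_u$ depends only on the length of $u$, and we recover the prefix covers of Gopalan et al. (2012) up to a factor of two in $\delta$.

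### 2.3. Conditional Covers for Functions of Halfspaces

For $a\in\mathbb Z^m$, let $\Sigma(a)=\{a\cdot z:z\in\{0,1\}^m\}$ be its set of subset sums. For $0<\rho\le1$, let $K_D(\rho)\ge1$ be the largest value of $|\Sigma(a)|$ over all integer vectors $a$ such that
$$\Pr_{z\sim D_u}[a\cdot z=s]\ge\rho\quad\text{for some prefix }u\text{ and some }s.$$
This quantity controls the covers of all halfspaces, whatever their weights.

**Lemma 9 (Breakpoints for a Halfspace)** *Fix a halfspace $h$, a length $i$ and $0<\delta<1$. Write $h(y\circ z)=1\{w\cdot z\ge b_y\}$ for $y\in\{0,1\}^i$. There are reals $c_1<\dots<c_P$, with $P\le2K_D(\delta/(2n))$, such that $\mathrm{dist}_h(y,y')\le\delta$ whenever $1\{b_y\ge c_l\}=1\{b_{y'}\ge c_l\}$ for all $l$.*

**Proof** Call an interval *heavy* if it contains $w\cdot z$ with probability more than $\delta$ under some $D_u$ with $u\in\{0,1\}^i$. Let $c_0=\min_yb_y$. Given $c_l$, let $c_{l+1}$ be the least value $b_y>c_l$ for which $[c_l,b_y)$ is heavy. Stop at $c_P$ when no such value exists, and put $c_{P+1}=\infty$.

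Suppose $c_l\le b_y\le b_{y'}<c_{l+1}$. The two prefixes disagree on $z$ only if $w\cdot z\in[c_l,b_{y'})$. This interval is not heavy, so $\mathrm{dist}_h(y,y')\le\delta$.

It remains to bound $P$. Let $m=n-i$. If $m=0$ then $P\le1$, so assume $m,P\ge1$. Let $\tau>0$ be the length of the shortest of the $P$ heavy intervals $[c_l,c_{l+1})$, $0\le l<P$. Put $a_j=\lfloor mw_j/\tau\rfloor$. For every $z$,
$$\frac{\tau}{m}\,a\cdot z\ \le\ w\cdot z\ <\ \frac{\tau}{m}\,a\cdot z+\tau.\tag{1}$$
When $w\cdot z$ lies in the shortest interval, (1) leaves at most $2m$ possible values for $a\cdot z$. One of them has probability at least $\delta/(2n)$ under some $D_u$. Thus $|\Sigma(a)|\le K_D(\delta/(2n))$.

By (1) again, the values $w\cdot z$ that go with a given value of $a\cdot z$ meet at most two of the $P$ intervals. Every heavy interval contains some $w\cdot z$. Hence $P\le2|\Sigma(a)|$. ∎

**Corollary 10** *Let $f$ be a function of $k$ halfspaces whose weight vectors span at most $d$ dimensions. Then $f$ is $(\delta,W)$-coverable under $D$ with*
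$$W=\Big(2k\,K_D\big(\tfrac{\delta}{2nk}\big)+1\Big)^d.$$

**Proof** Apply Lemma 9 to each halfspace with error $\delta/k$, and group the prefixes according to all the resulting comparisons. By a union bound, prefixes in one group are within distance $\delta$.

There are $Q\le2kK_D(\delta/(2nk))$ comparisons. Each is an affine inequality in the vector of the $k$ partial sums of the prefix, and this vector lies in a space of dimension at most $d$. There are finitely many prefixes, so we may shift the hyperplanes slightly to avoid them without changing any comparison. Finally, $Q$ hyperplanes cut $\mathbb R^d$ into at most $\sum_{j\le d}\binom Qj\le(Q+1)^d$ regions. ∎

### 2.4. Counting Subset Sums

**Lemma 11 (Subset Sums under Diffuse Distributions)** *If $D$ is $\sigma$-diffuse, then $K_D(\rho)\le\rho^{-C/\sigma}$ for an absolute constant $C$.*

Fix $a\in\mathbb Z^m$ such that $a\cdot z$ has an atom of mass at least $\rho$ under some $D_u$. Put $q(\theta)=\sum_j\sin^2(\pi a_j\theta)$. Fourier inversion and Definition 6 give
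$$Z:=\int_0^1e^{-\sigma q(\theta)}\,d\theta\ \ge\ \rho.\tag{2}$$

For $r>0$, let $N_r=\sum_ja_j\xi_j$, where the $\xi_j$ are independent and each is the difference of two independent Poisson variables of mean $r$. Then $N_r$ is symmetric and $\mathbb E\,e(\theta N_r)=e^{-4rq(\theta)}$. The sum of two independent copies of $N_r$ has the law of $N_{2r}$. Let $\phi(r)=H(N_r)$, which is finite.

Lemma 11 follows at once from the next two lemmas, which compare both $\ln(1/\rho)$ and $\ln|\Sigma(a)|$ with $\phi(1/2)$.

**Lemma 12** $\phi(1/2)=O\big(\sigma^{-1}\ln(1/\rho)\big)$.

**Proof** We first find a random integer $U$ of low entropy whose law is nearly invariant under shifts by the $a_j$. Let $\nu$ be the mass function of $N_{\sigma/8}$. By Parseval's identity, $\sum_s\nu(s)^2=Z$. Let $U$ have mass function $p=\nu^2/Z$. Jensen's inequality gives
$$H(U)\le2\ln\sum_s\sqrt{p(s)}=\ln(1/Z).\tag{3}$$
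Let $\eta_j=\|\sqrt{p(\cdot)}-\sqrt{p(\cdot-a_j)}\|_2$, and let $\mathbb E_*$ denote expectation under the density $e^{-\sigma q}/Z$ on $[0,1]$. By Parseval and Jensen,
$$\sum_j\eta_j^2=4\,\mathbb E_*q\le\frac4\sigma\ln\mathbb E_*e^{\sigma q}=\frac4\sigma\ln(1/Z).\tag{4}$$

Take $r=1/2$, with the $\xi_j$ independent of $U$. For independent $U,V,V'$, data processing gives $H(U+V+V')-H(U+V)\le H(U+V')-H(U)$. Therefore
$$\phi(1/2)\le H(U+N_{1/2})\le H(U)+\sum_j\big[H(U+a_j\xi_j)-H(U)\big].\tag{5}$$

Fix $j$. Let $\omega_l=\Pr[\xi_j=l]$, let $p_l$ be $p$ shifted by $la_j$, and let $\bar p=\sum_l\omega_lp_l$. The $j$th bracket in (5) equals $\sum_l\omega_l\,\mathrm{KL}(p_l\|\bar p)$.

We use the standard comparison of relative entropy with Hellinger distance (see Birgé and Massart, 1998), in the form
$$v^2\ln v^2-v^2+1\le\big(2+\max(0,\ln v^2)\big)(v-1)^2\qquad(v\ge0).$$
This follows from $\ln v\le(v-1/v)/2$ for $v\ge1$, and from $\ln v\le2(v-1)/(v+1)$ for $v\le1$. Apply it with $v^2=p_l/\bar p\le1/\omega_l$ and average over $\bar p$ to get
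$$\mathrm{KL}(p_l\|\bar p)\le\big(2+\ln(1/\omega_l)\big)\,\|\sqrt{p_l}-\sqrt{\bar p}\|_2^2.$$
Squared Hellinger distance is convex, and $\|\sqrt{p_l}-\sqrt{p_{l'}}\|_2\le|l-l'|\eta_j$ by the triangle inequality. Since $\xi_j$ has mean $0$ and variance $1$,
$$\|\sqrt{p_l}-\sqrt{\bar p}\|_2^2\le\sum_{l'}\omega_{l'}(l-l')^2\eta_j^2=(l^2+1)\eta_j^2.$$
So the $j$th bracket is at most $C_0\eta_j^2$, where $C_0=\sum_l\omega_l(2+\ln(1/\omega_l))(l^2+1)$ is a finite absolute constant. Now (2)–(5) give $\phi(1/2)\le(1+4C_0/\sigma)\ln(1/\rho)$. ∎

**Lemma 13** $\ln|\Sigma(a)|\le28\,\phi(1/2)$.

**Proof** We repeatedly halve a random subset and charge each halving to an increment of $\phi$. For a random integer $A$ of finite entropy and an independent $N_r$, put
$$I_r(A)=I(A;A+N_r)=H(A+N_r)-\phi(r),\qquad\Delta_r=\phi(2r)-\phi(r).$$
Note that $I_r(-A)=I_r(A)\le H(A)$. We need three inequalities. In their proofs, $N$ and $N'$ are copies of $N_r$, independent of each other and of everything else.

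First, for arbitrarily dependent $A$ and $B$, data processing gives
$$I_{2r}(A+B)\le I(A,B;\,A+N,\,B+N')\le I_r(A)+I_r(B).\tag{6}$$

Second, $I_r(A)\le I_{2r}(A)+\Delta_r$, since adding independent noise cannot decrease entropy. If $X$ and $X'$ each have the law of $N_r$, then $I_r(X)=I_r(X')=\Delta_r$. So by (6), under any coupling,
$$I_r(X\pm X')\le3\Delta_r.\tag{7}$$

Third, the pairs $(A+N,\,2A+N')$ and $(A+N,\,N'-2N)$ determine each other. Hence
$$\begin{aligned}I_r(2A)&\le I(A;\,A+N,\,2A+N')\\&\le H(A+N)+H(N'-2N)-2\phi(r)\ \le\ I_r(A)+3\Delta_r,\end{aligned}\tag{8}$$
where the last step is (7) with $X=X'$.

Now choose a random set $Y\subseteq[m]$ whose sum $S_0=\sum_{j\in Y}a_j$ is uniform on $\Sigma(a)$. Independently choose $[m]=T_0\supseteq T_1\supseteq\cdots$, keeping each element with probability $1/2$ at each step. Let $S_l=\sum_{j\in Y\cap T_l}a_j$.

Fix $l\ge2$ and put $r=2^{-l}$. Then
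$$S_l-2S_{l+1}=\sum_{j\in Y}a_j\zeta_j,$$
where the $\zeta_j\in\{0,\pm1\}$ are independent of each other and of $Y$, and $\Pr[\zeta_j=1]=\Pr[\zeta_j=-1]=r/2$.

At rate $r\le1/4$, the variable $\xi_j$ takes each of the values $0$ and $1$ with probability at least $re^{-2r}\ge r/2$. We can therefore couple two copies $(\xi_j,\xi_j')$ so that the outcomes $(1,0)$ and $(0,1)$ each have probability $r/2$, and the copies are equal otherwise. Do so independently for each $j$, and independently of $Y$. Set
$$X=\sum_ja_j\xi_j,\qquad X'=\sum_{j\in Y}a_j\xi'_j+\sum_{j\notin Y}a_j\xi_j.$$
Both have the law of $N_r$, and $X-X'$ has the law of $S_l-2S_{l+1}$. By (6), (7) and (8),
$$I_{2r}(S_l)\le I_r(2S_{l+1})+I_r(S_l-2S_{l+1})\le I_r(S_{l+1})+6\Delta_r.$$

Chain these inequalities for $l=2,3,\dots$. The increments $\Delta_r$ telescope. The remainder is at most $H(S_{l+1})$, which tends to $0$ because $\Sigma(a)$ is finite and $\Pr[S_l=0]\to1$. Thus $I_{1/2}(S_2)\le6\phi(1/2)$, and so
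$$H(S_2)\le H(S_2+N_{1/2})\le7\phi(1/2).$$
Finally, a uniformly random partition of $Y$ into four parts writes $S_0$ as a sum of four variables, each with the law of $S_2$. Hence $\ln|\Sigma(a)|=H(S_0)\le4H(S_2)$. ∎

For locally smooth distributions, a shorter argument gives a weaker bound.

**Lemma 14** *If $D$ is $\sigma$-locally smooth, then $K_D(\rho)\le(n+1)^{\ln(1/\rho)/\sigma}$.*

**Proof** Suppose $a\cdot z$ has an atom of mass at least $\rho$ under $D_u$. Let $\mathcal A$ contain, for each $s\in\Sigma(a)$, the lexicographically first $z$ with $a\cdot z=s$.

Suppose $\mathcal A$ shatters a set $T$ of coordinates. Then distinct patterns on $T$ have distinct sums. Otherwise, take a member of $\mathcal A$ showing the later of two patterns with equal sums, and substitute the earlier pattern, contradicting its minimality.

Consequently, once the bits outside $T$ are fixed, at most one pattern on $T$ yields a given sum. By the chain rule it has conditional probability at most $(1-\sigma)^{|T|}$. Hence $|T|\le\ln(1/\rho)/\sigma$, and the Sauer–Shelah lemma gives the stated bound on $|\mathcal A|=|\Sigma(a)|$. ∎

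## 3. Learning Conditionally Coverable Functions via ROBPs

Each vertex in layer $L_i$ of our hypothesis is a string in $\{0,1\}^i$. An edge leaving $L_{i-1}$ is a pair $(v,b)$ with $v\in L_{i-1}$ and $b\in\{0,1\}$. An example $x$ *uses* this edge if its first $i-1$ bits lead to $v$ and $x_i=b$. This can be decided before $L_i$ is built.

> **Main Algorithm.** Input $n,W$ and $\delta,\beta\in(0,1)$.
>
> Set $R=\lceil4\delta^{-2}\ln(10nW^2/\beta)\rceil$. Let $L_0$ consist of the empty string.
>
> For $i=1,\dots,n$, starting with $L_i=\emptyset$:
>
> 1. Draw $\lceil4WR/\delta\rceil$ fresh examples. Call an edge leaving $L_{i-1}$ *busy* if at least $R$ of them use it.
> 2. For each busy edge $(v,b)$ in turn, take the suffixes $z=(x_{i+1},\dots,x_n)$ of the first $R$ examples that use it.
>    - If some $y\in L_i$ has $f(y\circ z)\ne f(v\circ b\circ z)$ for at most $2\delta R$ of these suffixes, direct the edge to $y$.
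>    - Otherwise, insert $v\circ b$ into $L_i$ and direct the edge to it.
> 3. If $|L_i|>W$, stop with FAIL. Otherwise, direct the remaining edges to any vertex of $L_i$.
>
> Label each $v\in L_n$ with $f(v)$, and output the resulting program $M$.

There are at most $2W$ edges in a round, so some edge is busy and $L_i$ is nonempty. The following statement is the precise form of Theorem 4.

**Theorem 15 (Correctness of the Main Algorithm)** *The algorithm runs in time $\mathrm{poly}(n,W,1/\delta,\log(1/\beta))$. If $f$ is $(\delta,W)$-coverable under $D$, then with probability at least $1-\beta$ it outputs a width-$W$ ROBP with error at most $4n\delta$.*

The running time is immediate. For correctness, condition on the rounds before round $i$. Let $D_{v,b}$ be the law of the suffix of an example that uses $(v,b)$. Whether an example uses this edge depends only on its first $i$ bits, so $D_{v,b}$ is a mixture of the distributions $D_u$.

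Call round $i$ *accurate* if both of the following hold.

- Every edge used with probability at least $\delta/(2W)$ is busy.
- For every busy edge $(v,b)$ and every $y\in L_{i-1}\times\{0,1\}$, the empirical disagreement between $y$ and $v\circ b$ on that edge's $R$ suffixes is within $\delta$ of their disagreement under $D_{v,b}$.

By the Chernoff bound, the first condition fails with probability at most $2We^{-R/4}$. Given which edge each example uses, the suffixes for $(v,b)$ are independent draws from $D_{v,b}$. So by Hoeffding's inequality, the second fails with probability at most $8W^2e^{-2R\delta^2}$. The sum is at most $\beta/n$. We may thus assume that every round is accurate, and the theorem follows from two lemmas.

**Lemma 16** *Every layer has at most $W$ vertices.*

**Proof** Suppose that, when the busy edge $(v,b)$ is processed, $L_i$ already contains a string $y$ in the same part of the cover as $v\circ b$. Their disagreement under $D_{v,b}$ is at most $\delta$, so their empirical disagreement is at most $2\delta$. Then $v\circ b$ is not inserted. Hence $L_i$ contains at most one string from each part. ∎

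**Lemma 17** $\Pr_{x\sim D}[M(x)\ne f(x)]\le4n\delta$.

**Proof** Let $x^{(i)}$ be $x$ with its first $i$ bits replaced by the vertex that it reaches in $L_i$. Then $x^{(0)}=x$ and $f(x^{(n)})=M(x)$.

Suppose $x$ uses the edge $(v,b)$ into $y\in L_i$. Then $x^{(i-1)}=v\circ b\circ z$ and $x^{(i)}=y\circ z$, where $z$ has conditional law $D_{v,b}$. If the edge is busy, $f$ differs on these two strings with conditional probability at most $3\delta$. The other edges have total probability at most $\delta$. Thus $\Pr[f(x^{(i-1)})\ne f(x^{(i)})]\le4\delta$. Summing over $i$ proves the lemma. ∎

**Proof of Theorems 1 and 2** Apply Theorem 15 with $\beta=0.01$ and
$$\delta=\frac{\varepsilon}{4n},\qquad W\ge\Big(2k\,K_D\big(\tfrac{\varepsilon}{8n^2k}\big)+1\Big)^d,$$
as Corollary 10 permits. If $D$ is $\sigma$-diffuse, Lemma 11 lets us take $W=(nk/\varepsilon)^{O(d/\sigma)}$. With Lemma 7, this proves Theorem 1 and the first part of Theorem 2. If $D$ is $\sigma$-locally smooth, Lemma 14 lets us take $W=n^{O(d\log(nk/\varepsilon)/\sigma)}$, which proves the second part. ∎

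## 4. Queries with Too Little Smoothing

Two halfspaces with large weights can enforce a linear equation, and one linear equation can verify a signature. We use the fact that one-way functions yield stateless signature schemes that are existentially unforgeable under chosen-message attack (Rompel, 1990; Goldreich, 2004). Here security is against polynomial-size circuits.

**Proof of Theorem 3** Suppose we are given random examples, from an arbitrary distribution $D$, of
$$f=1\{\ell_1\ge0\}\wedge1\{\ell_2\ge0\},$$
where $\ell_1,\ell_2$ are affine. Generate signature keys with security parameter $\kappa=\lceil n/\varepsilon\rceil+\kappa_0$, for a large constant $\kappa_0$. Take a NAND circuit that checks whether $s$ is a valid signature of $x$.

*The new target.* Introduce a value bit and a slack bit for each gate. Bits satisfy $\gamma=\mathrm{NAND}(\alpha,\alpha')$ exactly when $\alpha+\alpha'+2\gamma-\gamma'-2=0$ for some bit $\gamma'$. Add the equation saying that the output is $1$.

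Let $u\in\{0,1\}^L$ list $x$, $s$ and all the new bits, so that $2\le L\le\mathrm{poly}(\kappa)$. Our equations have the form $A_j(u)=0$, with $A_j$ affine and integer-valued and $|A_j|\le3$. The form $A=\sum_j4^jA_j$ therefore vanishes exactly when all the $A_j$ do. For $B>\max_{x,j}|\ell_j(x)|$, define
$$F(u)=1\{\ell_1(x)+BA(u)\ge0\}\wedge1\{\ell_2(x)-BA(u)\ge0\}.$$
This intersection of two halfspaces equals $f(x)$ when $A(u)=0$, and equals $0$ otherwise. Append irrelevant coordinates to reach dimension $n'=\lceil L^{\max(1,1/c)}\rceil$. The smoothing rate $\sigma=(n')^{-c}$ is then at most $1/L$.

*The simulation.* Run the assumed learner on $F$ with error parameter $\varepsilon/40$. To generate an example, draw $(x,f(x))$, sign $x$, compute the corresponding $u$, pad it with zeros, and flip each bit with probability $\sigma$. These are independent draws from a $\sigma$-smoothed distribution. Label both examples and queries as follows.

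- If $A(u)\ne0$, answer $0$.
- If $A(u)=0$ and the message $x$ in $u$ has already been signed, answer the known value $f(x)$.
- Otherwise, abort.

Every answer agrees with $F$. An abort exhibits a valid signature on a new message. With the labeled sample from $D$ hardwired, the simulation is a circuit of size $\mathrm{poly}(\kappa)$ that uses only the public key and a signing oracle. It therefore aborts with probability at most $1/10$ when $\kappa_0$ is large enough.

*The predictor.* Suppose the learner returns $M$ with error at most $\varepsilon/40$. To predict $f(x)$, sign $x$, compute $u$, apply noise to the padding only, and evaluate $M$. In a simulated example, none of the first $L$ bits is flipped with probability at least $(1-1/L)^L\ge1/4$, independently of $x$, its signature and the padding. So this randomized predictor has error at most $\varepsilon/10$ under $D$.

Fix its coins at random. By Markov's inequality, the error is then at most $\varepsilon$ with probability at least $9/10$. The whole procedure succeeds with probability at least $7/10$, which repetition and validation raise to $0.99$. ∎

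## 5. Conclusions

With membership queries, a constant rate of input noise makes functions of a constant number of halfspaces learnable in polynomial time, whatever the weights and whatever the underlying distribution.

Two gaps remain. Theorem 1 is polynomial for constant $\sigma$ and quasi-polynomial for $\sigma=1/\mathrm{polylog}(n)$, while the barrier of Theorem 3 applies only when $\sigma$ is polynomially small. We do not know whether the exponent can be made independent of $\sigma$. Our bound for general locally smooth distributions is also only quasi-polynomial, and we leave open whether it can be made polynomial.

## References

J. Alman, S. Patel, and R. Servedio. Learning functions of halfspaces. arXiv:2603.08700, 2026.

D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 75(2), 1987.

D. Angluin and M. Kharitonov. When won't membership queries help? *Journal of Computer and System Sciences*, 50(2), 1995.

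P. Awasthi, V. Feldman, and V. Kanade. Learning using local membership queries. In *COLT*, 2013.

E. Baum. On learning a union of half spaces. *Journal of Complexity*, 6(1), 1990.

L. Birgé and P. Massart. Minimum contrast estimators on sieves: exponential bounds and rates of convergence. *Bernoulli*, 4(3), 1998.

G. Chandrasekaran, A. Klivans, V. Kontonis, R. Meka, and K. Stavropoulos. Smoothed analysis for learning concepts with low intrinsic dimension. In *COLT*, 2024.

G. Chandrasekaran, J. Gaitonde, A. Moitra, and A. Vasilyan. Low-degree learning from localization schemes. arXiv:2604.06109, 2026.

I. Diakonikolas and R. Servedio. Improved approximation of linear threshold functions. In *CCC*, 2009.

R. Edwards and A. Sokal. Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm. *Physical Review D*, 38(6), 1988.

W. Feng, X. Yang, Y. Yu, and Y. Zhang. Learning $\mathsf{AC}^0$ under locally sampleable graphical models. arXiv:2607.08303, 2026.

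H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability*, 20(4), 1992.

O. Goldreich. *Foundations of Cryptography, Volume II*. Cambridge University Press, 2004.

P. Gopalan, A. Klivans, and R. Meka. Learning functions of halfspaces using prefix covers. In *COLT*, 2012.

V. Jain, A. Sah, and M. Sawhney. Anticoncentration versus the number of subset sums. *Advances in Combinatorics*, 2021:6, 2021.

V. Kaimanovich and A. Vershik. Random walks on discrete groups: boundary and entropy. *Annals of Probability*, 11(3), 1983.

A. Klivans and R. Meka. Moment-matching polynomials. arXiv:1301.0820, 2013.

A. Klivans and R. Meka. Learning graphical models using multiplicative weights. In *FOCS*, 2017.

A. Klivans, R. O'Donnell, and R. Servedio. Learning intersections and thresholds of halfspaces. *Journal of Computer and System Sciences*, 68(4), 2004.

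Y. Kou and R. Meka. Smoothed agnostic learning of halfspaces over the hypercube. arXiv:2511.17782, 2025.

S. Kwek and L. Pitt. PAC learning intersections of halfspaces with membership queries. *Algorithmica*, 22, 1998.

*Learning intersections of two halfspaces.* arXiv:2612.19653, 2026.

R. Meka and D. Zuckerman. Pseudorandom generators for polynomial threshold functions. In *STOC*, 2010.

J. Nederlof, J. Pawlewicz, C. Swennenhuis, and K. Węgrzycki. A faster exponential time algorithm for bin packing with a constant number of bins via additive combinatorics. In *SODA*, 2021.

H. Nguyen and V. Vu. Optimal inverse Littlewood–Offord theorems. *Advances in Mathematics*, 226(6), 2011.

J. Rompel. One-way functions are necessary and sufficient for secure signatures. In *STOC*, 1990.

D. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51(3), 2004.

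T. Tao. Sumset and inverse sumset theory for Shannon entropy. *Combinatorics, Probability and Computing*, 19(4), 2010.
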